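# Privacy Noise Is a Covert Channel: Tight Bounds on Model Privacy with Byzantine Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

In private and Byzantine-resilient distributed SGD, workers that share a dataset add noise to their gradients, and a server aggregates the results robustly. The noise protects the messages of honest workers. We ask whether the trained model can be kept private too, given that the Byzantine workers also hold the data. We show that the noise is itself a covert channel. A single worker can signal through the model of any accurate server while sending messages distributed exactly like honest ones.

Consider learning a mean with $n$ workers, $f$ of them Byzantine, and $m$ records in dimension $d$. Either privacy guarantee alone is available with squared error $\tilde O(d/(m\epsilon)^2)$. For both together, we determine the optimal error up to logarithmic factors. (1) With Gaussian noise, or any smooth randomizer with the same Rényi guarantee, it is larger by a factor $1+f(f+d)/(n\epsilon)^2$. The number of records needed thus grows from $\sqrt d$ to $d$. (2) Over all interactive protocols, the factor is $1+f^2/(n\epsilon)^2$.

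## 1 Introduction

Guerraoui, Gupta, Pinot, Rouault and Stephan [1] study a parameter-server system in which $n$ workers train a model on one shared dataset. The system has two defenses. Honest workers add Gaussian noise to their gradients, so that their messages satisfy differential privacy (DP) against a curious server. The server applies a robust gradient aggregation rule (GAR), so that $f$ Byzantine workers cannot ruin the model. We call this algorithm *robust DP-SGD*.

The privacy theorem of [1] covers the messages of honest workers. What is eventually published, however, is the model. Its privacy does not follow by post-processing, because it also depends on the messages of Byzantine workers, who hold the dataset. Think of a compromised worker in a closed data center that can talk only to the server. It may try to reach an outside accomplice by shaping the model. Against this threat the server is a defender, free to filter the messages and to add noise of its own. This leads to our question: ***How much accuracy does it cost to keep both the messages and the model private?***

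Each guarantee alone is cheap. For the mean of $m$ vectors in the unit ball, noise and a robust GAR protect the messages with squared error $\tilde O(d/(m\epsilon)^2)$ [2]. The same error suffices to protect the model: workers send the exact mean, and the server takes a majority vote and adds noise. One might expect that stacking the two layers merely doubles the variance. We show that the cost is far higher, and we determine it.

**1. An undetectable attack.** Byzantine workers can replace their privacy noise by a key known to the accomplice. This leaves the distribution of the server's view unchanged, yet every accurate model is correlated with the key (Section 3.1). If the server's error is within a constant factor of that of averaging, the privacy parameter of the model grows linearly with $d$.

**2. The price of closing the channel.** We prove a lower bound for every server, batch size and number of rounds, and we give a GAR that matches it (Sections 3.2 and 3.3). The bound also covers adaptively chosen, non-Gaussian randomizers.

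**3. The best that any mechanism can do.** The authors of [1] ask whether other DP mechanisms fit better with Byzantine resilience. For model privacy, they do. A protocol based on a public random net removes the additional factor $d$, and no interactive protocol does substantially better (Section 4).

**Theorem (Informal).** *Let $1\le f\le n/3$. Require $(\epsilon,\delta)$-DP both for the messages of each honest worker and for the model under every attack. Up to logarithmic factors, and truncated at $1$, the optimal squared error is*
$$
\frac{d}{m^2\epsilon^2}\Big(1+\frac{f(f+d)}{n^2\epsilon^2}\Big)\ \text{ with noise injection,}\qquad
\frac{d}{m^2\epsilon^2}\Big(1+\frac{f^2}{n^2\epsilon^2}\Big)\ \text{ over all protocols.}
$$

### Closely related prior works

Allouah et al. [2] characterize the optimal error when only the messages must be private. Their term coupling privacy and robustness is $f/(nm^2\epsilon^2)$, which is dominated by the cost of privacy alone once $d\ge f$. With model privacy, the coupling term grows with $d$ for every protocol, and with $d^2$ for algorithms such as theirs.

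Xiang et al. [3] prove tight bounds for the privacy of the published output. Their server is trusted, and their attackers learn about honest data only through what the server publishes. Boudou et al. [4] come closest to our attack. Their Byzantine workers infer the membership of a record and then exploit the privacy noise to steer one particular GAR, which gives lower bounds on its algorithmic stability.

We know of no earlier lower bound against all servers for privacy in the presence of data-holding Byzantine workers. Appendix A credits the techniques we build on.

## 2 Problem Setting and Background

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$, and let $\Pi$ be the projection onto it. All workers hold the same dataset $D\in\mathbb B^m$, whose mean is $\mu_D$. We use the loss $q(\theta,x)=\psi(\theta)-\langle\theta,x\rangle$, where $\psi$ is the Huber function, so that $\nabla\psi=\Pi$. The empirical loss $Q$ then satisfies
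$$
\nabla Q(\theta)=\Pi(\theta)-\mu_D,\qquad \|\nabla Q(\theta)\|\le\min\{2,\|\theta-\mu_D\|\}.
$$
This loss is convex and meets Assumptions 1–3 of [1] with $C=2$ and $\upsilon=L=1$.

A *protocol* starts with the server broadcasting a random string $\omega$, drawn independently of the data. In each of $T$ rounds, the server sends a query to each worker and receives a reply. It then releases a model $\hat\theta$. All parties have memory and mutually independent private coins. Workers communicate only with the server. All spaces are standard Borel.

**Threat model.** The server follows the protocol. An *attack* consists of a set of at most $f$ workers and a rule for their replies. The rule may depend on $D$ and on all messages so far, including the honest replies of the current round. It may not depend on the server's private coins.

The *error* of a protocol is the supremum of $\mathbb E\|\nabla Q(\hat\theta)\|^2$ over datasets and attacks. Its *attack-free error* is the supremum over datasets when all workers are honest. Our upper bounds concern the former, and our lower bounds hold even for the latter.

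Throughout, $1\le f\le n/3$, and $\epsilon,\delta\in(0,1)$ unless stated otherwise. A tilde hides factors polylogarithmic in $n,m,1/\epsilon,1/\delta$.

### 2.1 Worker Privacy and Model Privacy

Write $P\approx_{\epsilon,\delta}P'$ if $P(O)\le e^\epsilon P'(O)+\delta$ and $P'(O)\le e^\epsilon P(O)+\delta$ for all events $O$. A mechanism is $(\epsilon,\delta)$-DP if this holds for its output laws on any two *adjacent* datasets, meaning datasets that differ in one record.

**Definition 1 (Worker privacy).** A protocol is $(\epsilon,\delta)$-*worker-private* if, for every honest worker and every adaptive way of querying it without access to $D$, the triple ($\omega$, queries, replies) is $(\epsilon,\delta)$-DP.

**Definition 2 (Model privacy).** A protocol is $(\epsilon,\delta)$-*model-private* if, for every attack, the map $D\mapsto\hat\theta$ is $(\epsilon,\delta)$-DP.

Definition 1 is the per-worker guarantee of [1], taken over the whole run. Nothing prevents a Byzantine worker from handing the data to the server. Definition 2 protects against everyone who sees only the model.

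### 2.2 Noise Injection

Let $\mathrm D_\nu$ denote the Rényi divergence of order $\nu$.

**Definition 3 (Noise injection).** In a *noise-injection protocol*, each query specifies a parameter vector. The worker computes the average gradient $g$ at this vector over a batch of any size, and replies with a sample from a density $p(\cdot\mid g)$. The density may depend on the worker, on $\omega$ and on the history of the worker's channel. It is positive and continuously differentiable in $g$. In round $t$ it satisfies
$$
\mathrm D_\nu\big(p(\cdot\mid g')\,\|\,p(\cdot\mid g)\big)\le\frac{\nu\|g-g'\|^2}{2s_t^2}\qquad\text{for all }g,g'\in\mathbb R^d,\ \nu>1, \tag{1}
$$
where $s_1,\dots,s_T$ are fixed. The *level* of the protocol is $\sigma=(\sum_ts_t^{-2})^{-1/2}$. The protocol is *calibrated* if $\sigma\ge1/(m\epsilon)$.

Gaussian noise of variance $s_t^2$ satisfies (1) with equality. Robust DP-SGD therefore has level $s/\sqrt T$, whatever its GAR. The usual choice $s=\Theta(\sqrt{T\ln(1/\delta)}/(m\epsilon))$ [7] exceeds the calibrated level by a logarithmic factor.

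Condition (1) is known as concentrated geo-privacy [9]. By [8], it also holds for every exponential mechanism whose exponent is smooth and $1/(2s_t)$-Lipschitz in $g$. Our lower bounds also cover momentum or compression applied after the noise, as in [2], since the server could perform these steps itself.

## 3 Model Privacy under Noise Injection

### 3.1 An Undetectable Attack

Below, $c$ is a universal constant. For Gaussian noise one can take $c=1$.

**Theorem 1.** *Consider a noise-injection protocol of level $\sigma$ whose attack-free error is at most $\alpha^2$, with $0\le\alpha<1$. There exist a dataset $D$, an attack that depends on a random key $K$, and a vector $Z=Z(K)\sim\mathcal N(0,I_d)$ such that:*

1. *On every dataset, the server's view has exactly the same law as without attack.*
2. *On every dataset other than $D$, the attackers ignore the key and follow the protocol.*
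3. *On $D$, we have $\ \mathbb E\langle\nabla Q(\hat\theta),Z\rangle\ge(1-\alpha)\dfrac{\sigma d\sqrt f}{cn}$.*

With Gaussian noise, the attackers simply read their noise off the key. The server cannot tell noise from signal, so a model that follows the signal must follow the noise too. The accomplice tests for this correlation.

For example, take $n=15$ and $d=79\,510$ as in the experiments of [1], with one attacker and a server that averages. The statistic $\langle\hat\theta-\mu_D,Z\rangle/\|\hat\theta-\mu_D\|$ is standard normal when the key is unused. It is about $\sqrt{d/n}\approx73$ when the key is used. The next result extends this to every server whose error is within a factor $\Gamma$ of $d\sigma^2/n$, the error of averaging.

**Corollary 1.** *Suppose that a noise-injection protocol has attack-free error at most $\Gamma d\sigma^2/n\le1/4$, and let $r^2=f/(4c^2\Gamma n)$. If it is $(\epsilon,\delta)$-model-private for some $\epsilon>0$ and $\delta\le r^4/96$, then*
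$$
\epsilon\ge\frac{fd}{32c^2\Gamma n}-\ln\frac{96}{r^4}.
$$

The right-hand side does not involve $\sigma$. More noise at the workers gives the attackers proportionally more room.

**Remark 1.** The special loss and dataset are needed only to handle arbitrary servers. Consider robust DP-SGD on any loss and dataset, with a translation-equivariant GAR such as Krum, MDA, Median or Bulyan. Let $R_1$ be the first aggregate, $y_i$ the noise of worker $i$, and $\bar y$ the average noise. Without attack, $R_1-\bar y$ is independent of $\bar y$, so $\sum_i\mathbb E\langle R_1,y_i\rangle=ds^2$. Some set $B$ of $f$ workers therefore has $\mathbb E\langle R_1,Z\rangle\ge sd\sqrt f/n$ for $Z=\sum_{i\in B}y_i/(s\sqrt f)$. The first checkpoint already carries the key.

### 3.2 A Lower Bound for Every Server

**Theorem 2.** *Let $\delta\le\epsilon^2/d$. Every $(\epsilon,\delta)$-model-private noise-injection protocol of level $\sigma$ has attack-free error at least*
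$$
\frac14\min\Big\{1,\ \frac{fd^2\sigma^2}{100c^2n^2\epsilon^2}\Big\}.
$$

For a calibrated protocol, the bound is of order $\min\{1,fd^2/(n^2m^2\epsilon^4)\}$. For fixed $n$ and $\epsilon$, guarding against a single Byzantine worker thus requires $\Omega(d)$ records instead of $\tilde O(\sqrt d)$.

### 3.3 A Matching Aggregation Rule

The server must add enough noise to cover everything the attackers can do to the aggregate. To limit what they can do, we modify Minimum-Diameter Averaging (MDA) so that it compares sums of vectors. For $S\subseteq[n]$, let
$$
\operatorname{diam}_f(S)=\max\Big\{\Big\|\sum_{i\in A}x_i-\sum_{i\in A'}x_i\Big\| : A,A'\subseteq S,\ 1\le|A|=|A'|\le f\Big\}.
$$

> **Algorithm 1: MDA on sums, with server noise**
>
> **Setup:** $\chi=\sqrt{2\ln(2.5/\delta)}/\epsilon$, $\ \sigma=2\chi/m$, $\ \Lambda=\sigma\sqrt{2f}\big(\sqrt d+\sqrt{2\ln(2n^{2f}/\delta)}\big)$, $\ \tau=\chi(2/m+6\Lambda/n)$.
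>
> 1. Each honest worker sends $\nabla Q(0)=-\mu_D$ plus noise $\mathcal N(0,\sigma^2I_d)$. Let $x_i$ be the negative of the reply of worker $i$.
> 2. The server selects a set $S$ of $n-f$ workers minimizing $\operatorname{diam}_f(S)$.
> 3. The server releases the average $\bar x_S$ plus noise $\mathcal N(0,\tau^2I_d)$.

**Theorem 3.** *Algorithm 1 is a calibrated noise-injection protocol. It is $(\epsilon,\delta)$-worker-private and $(\epsilon,\delta)$-model-private, and its error is*
$$
\tilde O\Big(\frac{d}{m^2\epsilon^2}\Big(1+\frac{f(f+d)}{n^2\epsilon^2}\Big)\Big).
$$

## 4 Beyond Noise Injection

### 4.1 A Lower Bound for Every Protocol

Part of the cost is unavoidable. Let $c_0$ be the universal constant of Lemma 2 in the appendix.

**Theorem 4.** *Let $\delta\le c_0\epsilon/(12nm)$. Every protocol that is $(\epsilon,\delta)$-worker-private and $(\epsilon,\delta)$-model-private has attack-free error*
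$$
\tilde\Omega\Big(\min\Big\{1,\ \frac{d}{m^2\epsilon^2}\Big(1+\frac{f^2}{n^2\epsilon^2}\Big)\Big\}\Big).
$$

Worker privacy lets $f$ attackers imitate a change of about $f/(n\epsilon)$ records. Model privacy says that the output barely reacts to any attack. Hence the output must hide changes of that many records, even when nobody attacks.

### 4.2 A Matching Protocol

Gaussian noise gives each worker $d$ free coordinates in which to write. In the next protocol, the server draws the possible outputs in advance, and the workers only rate them. Just a logarithmic number of candidates are close enough to $\mu_D$ to receive a positive rating.

> **Algorithm 2: Rating a public random net**
>
> **Setup:** $\ell=\lceil4\ln(4m/\delta)\rceil$, $\ w=\frac1{10}\big(1+\frac{36\ell^2f}{n\epsilon}\big)^{-1}$, $\ \lambda=\frac{\epsilon w}{6\ell^2}$, $\ R=\frac{5\sqrt{d\ell}}{m\lambda}$. Let $\mathrm{Lap}(u)$ be the law with density proportional to $e^{-\ell|x|/u}$ on $[-u,u]$.
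>
> 1. The server broadcasts a homogeneous Poisson point process $\omega$ on $(1+R)\mathbb B$, with an average of $\ell$ points per ball of radius $R$.
> 2. For each $y\in\omega$, each honest worker reports the rating $h_y(D)=\big(1-\|y-\mu_D\|^d/R^d\big)_+$ plus independent $\mathrm{Lap}(w)$ noise.
> 3. For each $y$, the server discards the $f$ largest and $f$ smallest reports. It computes the average $t_y$ of the others and sets $u_y=(t_y-w)_+$.
> 4. The server adds independent $\mathrm{Lap}(1/10)$ noise to each $u_y$ and releases the point with the largest result, or $0$ if $\omega$ is empty.

**Theorem 5.** *Algorithm 2 is $(\epsilon,\delta)$-worker-private and $(\epsilon,\delta)$-model-private, even if $\omega$ is published with the model. Its error is*
$$
\tilde O\Big(\frac{d}{m^2\epsilon^2}\Big(1+\frac{f^2}{n^2\epsilon^2}\Big)\Big).
$$

Algorithm 2 is not a noise-injection protocol. Its gain comes from drawing the net independently of the data. A fixed change of $\mu_D$ is then nearly orthogonal to the directions of the nearby net points, which reduces the sensitivity of the ratings by about $\sqrt d$.

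Since the output $0$ has error at most $1$, Theorems 2–5 give the following.

**Corollary 2.** *Let $\delta\le c_0\epsilon^2/(12nmd)$. Among protocols that are $(\epsilon,\delta)$-worker-private and $(\epsilon,\delta)$-model-private, the optimal error is*
$$
\tilde\Theta\Big(\min\Big\{1,\frac{d}{m^2\epsilon^2}\Big(1+\frac{f^2}{n^2\epsilon^2}\Big)\Big\}\Big).
$$
*Among those that are calibrated noise-injection protocols, it is*
$$
\tilde\Theta\Big(\min\Big\{1,\frac{d}{m^2\epsilon^2}\Big(1+\frac{f(f+d)}{n^2\epsilon^2}\Big)\Big\}\Big).
$$

**Remark 2.** Both algorithms use only that $\mu_D$ lies in $\mathbb B$ and has sensitivity $2/m$. After rescaling, they can release the full-batch gradient of any loss with bounded gradients.

## 5 Conclusion & Open Problems

The per-worker privacy guarantee of robust DP-SGD does not extend to its output. When $d\ge f$, restoring it multiplies the squared error of central DP by about $1+fd/(n\epsilon)^2$, and no GAR or choice of hyperparameters avoids this. A different mechanism makes the factor independent of the dimension. Two questions remain.

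1. *A computational problem:* The net in Algorithm 2 can have size exponential in $d$. Workers that shared coins hidden from the server could all send the same noisy vector. Can the optimal error be reached in polynomial time without such coins?
2. *An optimization problem:* Our lower bounds apply to any class of losses containing ours, but our upper bounds concern one release of a mean. The optimal error for general smooth non-convex losses is open.

## A Related Work

**Covert channels.** Hiding messages in the coins of a protocol goes back to Simmons [27]. Our server plays a role similar to a reverse firewall [28]. Song et al. [5] show that malicious training code can write data into a model, and Sun and He [6] plant a computationally undetectable backdoor in the Gaussian mechanism. In our setting an honest majority and an honest server oppose the attacker, and the question is what their best defense costs.

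**Lower bounds.** Theorems 1 and 2 use the fingerprinting method [12, 14], in its formulations through scores [15] and the divergence theorem [16]. Here the traced objects are the workers' coins rather than the records. The comparison theorem of van Handel [10], which builds on work of Talagrand and of J. Liu, lets us express the scores of an interactive protocol through a Gaussian key fixed in advance. The mixture attack in Theorem 4 adapts that of Cheu et al. [17]. The decomposition behind it is related to those used for interactive composition [18].

**Upper bounds.** Algorithm 1 combines MDA [19] with the resilience criterion of [20]. The sensitivity it achieves is known to be nearly optimal for Gaussian mean estimation [21], and we include a short analysis for completeness. Algorithm 2 draws on public randomness for user-level privacy [22], Poisson representations of private mechanisms [23], spherical rounding [24] and truncated Laplace noise [25].

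## B Proofs Omitted from the Main Text

### B.1 Technical Background

We use two standard tail bounds. If $G\sim\mathcal N(0,I_d)$, $W$ is rotation-invariant, $v$ is fixed and $u\ge0$, then
$$
\mathbb P\big(\|G\|>\sqrt d+u\big)\le e^{-u^2/2},\qquad
\mathbb P\big(\langle W,v\rangle>u\|W\|\|v\|\big)\le e^{-du^2/2}. \tag{2}
$$

**Lemma 1** ([26, Theorem A.1]). *If $\tau\ge\|x-x'\|\sqrt{2\ln(1.25/\delta)}/\epsilon$, then $\mathcal N(x,\tau^2I_d)\approx_{\epsilon,\delta}\mathcal N(x',\tau^2I_d)$.*

**Lemma 2** ([12]; [13, Lemma 5.1]). *There is a universal $c_0\in(0,1)$ such that, for $\epsilon\le1$ and $\delta\le c_0/m$, every $(\epsilon,\delta)$-DP estimator of $\mu_D$ has mean squared error at least $c_0\min\{1,d/(m\epsilon)^2\}$ on some $D\in\mathbb B^m$.*

**Lemma 3** ([10, Corollary 1.2]). *There is a universal $c>0$ with the following property. Let $X$ be a centered random vector with $\mathbb P(|\langle v,X\rangle|>u)\le2e^{-u^2/2}$ for all unit vectors $v$ and all $u\ge0$. Then $X$ can be coupled with $G\sim\mathcal N(0,I_d)$ so that $X=c\,\mathbb E[G\mid X]$.*

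If the law of $X$ depends measurably on a parameter, such a martingale coupling can be chosen measurably in that parameter [11].

Let $P_D$ denote the law of $\hat\theta$ on $D$ without attack, and $P_{D,\mathsf A}$ its law under attack $\mathsf A$.

**Lemma 4.** *In an $(\epsilon,\delta)$-model-private protocol, $P_{D,\mathsf A}\approx_{2\epsilon,4\delta}P_D$ for all $D$ and $\mathsf A$.*

*Proof.* Let $D'\ne D$ be adjacent to $D$. Consider the attack that runs $\mathsf A$ on $D$ and follows the protocol on all other datasets. It gives $P_{D,\mathsf A}\approx_{\epsilon,\delta}P_{D'}$. The empty attack gives $P_{D'}\approx_{\epsilon,\delta}P_D$. Chain the two relations and use $1+e^\epsilon\le4$. ∎

### B.2 Proof of Theorem 1

We consider datasets $(\mu,\dots,\mu)$ with $\mu\in\mathbb B$. On these, every batch gradient at $\theta$ equals $\Pi(\theta)-\mu$. Let $\theta_{i,t}$, $Y_{i,t}$ and $p_{i,t}$ be the queried vector, the reply and the density of worker $i$ in round $t$. Define the score
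$$
S_{i,t}=\nabla_\mu\ln p_{i,t}\big(Y_{i,t}\mid\Pi(\theta_{i,t})-\mu\big).
$$

**Step 1: coupling each reply with a Gaussian.** Condition on everything that precedes the reply. Apply (1) with $g'=g-v/\nu$ to get
$$
\mathbb E\left[\left(\frac{p_{i,t}(Y_{i,t}\mid g-v/\nu)}{p_{i,t}(Y_{i,t}\mid g)}\right)^{\nu}\right]\le\exp\left(\frac{\nu-1}{\nu}\cdot\frac{\|v\|^2}{2s_t^2}\right).
$$
As $\nu\to\infty$, Fatou's lemma gives $\mathbb E\,e^{\langle v,S_{i,t}\rangle}\le e^{\|v\|^2/(2s_t^2)}$ for all $v$. Thus $s_tS_{i,t}$ is centered, has covariance at most $I_d$, and satisfies the hypothesis of Lemma 3.

Draw $Z_{i,t}$ from the coupling of that lemma, conditionally on the value of $s_tS_{i,t}$. Still conditionally on the past,
$$
Z_{i,t}\sim\mathcal N(0,I_d),\qquad \mathbb E[Z_{i,t}\mid Y_{i,t}]=s_tS_{i,t}/c. \tag{3}
$$
The coupling depends only on $\mu$, $\omega$ and the worker's own channel. For Gaussian noise $y$, the choice $Z_{i,t}=-y/s_t$ gives (3) with $c=1$.

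**Step 2: the model is correlated with the scores.** Fix $\omega$, the server's coins and all the replies. These determine the queries and $\hat\theta$. The density of the replies is
$$
\mathcal L(\mu)=\prod_{i,t}p_{i,t}\big(Y_{i,t}\mid\Pi(\theta_{i,t})-\mu\big),
$$
and $\nabla\mathcal L=\mathcal L\sum_{i,t}S_{i,t}$. By the divergence theorem,
$$
\int_{\mathbb B}\langle\Pi(\hat\theta),\nabla\mathcal L(\mu)\rangle\,d\mu=\int_{\partial\mathbb B}\langle\Pi(\hat\theta),\mu\rangle\,\mathcal L(\mu)\,dA(\mu).
$$
Now integrate over the replies, the coins and $\omega$. Fubini's theorem applies because $\|\Pi(\hat\theta)\|\le1$ and $\mathbb E_\mu\|S_{i,t}\|^2\le d/s_t^2$.

For $\|\mu\|=1$, accuracy gives $\mathbb E_\mu\langle\Pi(\hat\theta),\mu\rangle\ge1-\alpha$. The area of $\partial\mathbb B$ is $d$ times the volume of $\mathbb B$. Hence some $\mu\in\mathbb B$ satisfies
$$
\sum_{i,t}\mathbb E_\mu\langle\Pi(\hat\theta),S_{i,t}\rangle\ge(1-\alpha)d.
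$$
Let $D=(\mu,\dots,\mu)$ and $V=\Pi(\hat\theta)-\mu=\nabla Q(\hat\theta)$. The scores are centered, so we may replace $\Pi(\hat\theta)$ by $V$. The set $B$ of the $f$ workers that contribute most to the sum satisfies
$$
\sum_{i\in B}\sum_t\mathbb E\langle V,S_{i,t}\rangle\ge(1-\alpha)\frac{fd}{n}. \tag{4}
$$

**Step 3: the attack.** Run the protocol on $D$ without attack. For $i\in B$, attach to each reply a vector $Z_{i,t}$ as in Step 1, independently given the execution. Then $\mathbb E[Z_{i,t}\mid\text{execution}]=s_tS_{i,t}/c$.

Given $\omega$, the server's coins and all variables of earlier rounds, the workers of round $t$ act independently. Each pair $(Z_{i,t},Y_{i,t})$ follows its coupling, whose first marginal is always $\mathcal N(0,I_d)$. The same joint law therefore results from the opposite order of sampling:

- Draw the key $K=(Z_{i,t})_{i\in B,\,t\le T}$ in advance, with independent standard Gaussian entries.
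- In round $t$, let each worker $i\in B$ draw its reply from the coupling, conditionally on $Z_{i,t}$.

The attackers do this on $D$ and follow the protocol on all other datasets. Claims 1 and 2 follow.

Finally, let $Z=\frac{\sigma}{\sqrt f}\sum_{i\in B}\sum_tZ_{i,t}/s_t$. This vector is standard Gaussian by the definition of $\sigma$. By (4),
$$
\mathbb E\langle V,Z\rangle=\frac{\sigma}{c\sqrt f}\sum_{i\in B}\sum_t\mathbb E\langle V,S_{i,t}\rangle\ge(1-\alpha)\frac{\sigma d\sqrt f}{cn}.\qquad∎
$$

### B.3 Proof of Corollary 1

Apply Theorem 1 with $\alpha^2=\Gamma d\sigma^2/n$, and put $V=\Pi(\hat\theta)-\mu_D$. On $D$ we have $\mathbb E\langle V,Z\rangle\ge r\alpha\sqrt d$. By claim 1, we also have $\mathbb E\|V\|^2\le\alpha^2$.

Let $\pi$ be the probability, on $D$, of the event $\langle V,Z\rangle>\frac r2\|V\|\|Z\|$. Split the expectation according to this event. Hölder's inequality and $\mathbb E\|Z\|^4\le3d^2$ give
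$$
r\alpha\sqrt d\le\tfrac r2\alpha\sqrt d+\alpha(3d^2\pi)^{1/4},
$$
so $\pi\ge r^4/48$.

On an adjacent dataset $D'\ne D$, the model is independent of $Z$. By (2), the same event then has probability at most $e^{-dr^2/8}$. Each fixed key defines an attack. Averaging the DP inequality over keys gives $r^4/48\le e^{\epsilon-dr^2/8}+\delta$, and the claim follows. ∎

### B.4 Proof of Theorem 2

Let $\alpha^2$ be the attack-free error. We may assume $\alpha<1/2$. Take $D$, $K$ and $Z$ from Theorem 1, and let $V=\Pi(\hat\theta)-\mu_D$.

Fix the key. Let $p_K$ and $p$ be the densities of $\hat\theta$ on $D$, with and without attack, relative to a common measure. Pointwise,
$$
|p_K-p|\le(e^{2\epsilon}-1)p+(p_K-e^{2\epsilon}p)_++(p-e^{2\epsilon}p_K)_+.
$$
By Lemma 4, each of the last two terms has integral at most $4\delta$. They are also bounded by $p_K$ and by $p$, respectively. The Cauchy–Schwarz inequality gives
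$$
\int\langle V,Z\rangle p_K\le\int\langle V,Z\rangle p+(e^{2\epsilon}-1)\int|\langle V,Z\rangle|\,p+2\sqrt\delta\,\|Z\|\Big[\Big(\int\|V\|^2p_K\Big)^{1/2}+\alpha\Big].
$$
Now average over the key. The attack-free law does not depend on $K$, so the first term averages to $0$ and the second to at most $(e^{2\epsilon}-1)\sqrt{2/\pi}\,\alpha\le6\epsilon\alpha$.

By claim 1 of Theorem 1, $\mathbb E_K\int\|V\|^2p_K\le\alpha^2$. By Cauchy–Schwarz again, the third term averages to at most $4\sqrt{\delta d}\,\alpha\le4\epsilon\alpha$.

Claim 3 now yields $\sigma d\sqrt f/(2cn)\le10\epsilon\alpha$, as required. ∎

### B.5 Proof of Theorem 3

We have $\chi\ge1/\epsilon$, so the protocol is calibrated. Worker privacy follows from Lemma 1, since $\mu_D$ has sensitivity $2/m$.

Fix an attack and a set $H$ of $n-f$ honest workers. The sets $S\setminus H$ and $H\setminus S$ have the same size $j\le f$. Since $|S\cap H|\ge n-2f\ge f$, there is a set $A\subseteq S\cap H$ of size $j$. Comparing the sums over $S\setminus H$ and over $H\setminus S$ with the sum over $A$ gives
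$$
\|\bar x_S-\bar x_H\|\le\frac{\operatorname{diam}_f(S)+\operatorname{diam}_f(H)}{n-f}\le\frac{3\operatorname{diam}_f(H)}{n}. \tag{5}
$$

The quantity $\operatorname{diam}_f(H)$ depends only on the honest noise. It is the largest norm among at most $n^{2f}$ centered isotropic Gaussian vectors, each with variance at most $2f\sigma^2$ per coordinate. By (2),
$$
\mathbb P\Big(\operatorname{diam}_f(H)>\sigma\sqrt{2f}(\sqrt d+u)\Big)\le n^{2f}e^{-u^2/2}.
$$
It therefore exceeds $\Lambda$ with probability at most $\delta/2$, and its second moment is $O(\Lambda^2)$.

**Model privacy.** Run the protocol on two adjacent datasets with the same coins for all workers. Condition on these coins and suppose that $\operatorname{diam}_f(H)\le\Lambda$. By (5), the two values of $\bar x_S$ differ by at most $2/m+6\Lambda/n$. By Lemma 1, the two conditional output laws are related by $\approx_{\epsilon,\delta/2}$. The excluded event adds at most $\delta/2$.

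**Error.** By (5), $\mathbb E\|\hat\theta-\mu_D\|^2=O(d\sigma^2/n+\Lambda^2/n^2+d\tau^2)=O(d\tau^2)$. Substituting $\Lambda^2=\tilde O(\sigma^2f(f+d))$ completes the proof. ∎

### B.6 Proof of Theorem 4

We first show that the two requirements together force a stronger privacy guarantee on attack-free runs.

**Lemma 5.** *Consider a protocol that is $(\epsilon,\delta)$-worker-private and $(\epsilon,\delta)$-model-private. Suppose that either*

- *(a) $12n\epsilon\le f$, $\ k=\lfloor f/(12n\epsilon)\rfloor$ and $\zeta=2\epsilon+2^{-f}$, or*
- *(b) $12n\epsilon\le1$, $\ k=1$ and $\zeta=20n\epsilon^2$.*

*If $D$ and $D'$ differ in at most $k$ records, then $P_{D'}(O)\ge(1-\zeta)P_D(O)-6n\delta/\epsilon$ for every event $O$.*

*Proof.* In both cases $k\epsilon\le1/36$. Let $\beta=e^{-2k\epsilon}$.

Fix a worker. Given $\omega$ and the queries, let $a_t$ and $a'_t$ be the densities of its first $t$ replies on $D$ and on $D'$. As the reference measure in each round, one can take the average of the two conditional laws. The density of a whole execution is a product of one factor for the server and one such factor for each worker.

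Put $\rho_t=a'_t-\beta a_t$. Then $\rho_0=1-\beta$, and integrating $\rho_t$ over the last reply gives $\rho_{t-1}$. Call the worker's transcript *regular* if $\rho_t>0$ for all $t$.

**Irregular transcripts are rare.** Fix any way of querying the worker. Let $\pi$ and $\pi'$ be the probabilities of an irregular transcript on $D$ and on $D'$. Splitting according to the first $t$ with $\rho_t\le0$ shows that $\pi'\le\beta\pi$. Group privacy gives $\pi\le e^{k\epsilon}\pi'+\delta\frac{e^{k\epsilon}-1}{e^\epsilon-1}$. Hence
$$
\pi\le\frac{e^{k\epsilon}\delta}{e^\epsilon-1}\le\frac{2\delta}{\epsilon}. \tag{6}
$$
This bound applies inside each execution considered below. Indeed, with $D$ and $D'$ hard-wired, the server and the other workers form one fixed way of querying this worker.

**Impostors.** An *impostor* draws its reply in round $t$ with density proportional to $(\rho_t)_+$. By induction, the normalizing constant is at least $\rho_{t-1}>0$, and the transcript is almost surely regular. The impostor's density $\tilde a$ is then at most $\prod_t\rho_t/\rho_{t-1}=\rho_T/(1-\beta)$. That is,
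$$
\beta a_T+(1-\beta)\tilde a\le a'_T\qquad\text{on regular transcripts.} \tag{7}
$$
Let $P_{D,B}$ be the output law on $D$ when the workers in $B$ are impostors. By Lemma 4,
$$
P_{D,B}(O)\ge(1-2\epsilon)P_D(O)-4\delta\qquad\text{if }|B|\le f. \tag{8}
$$

**Case (a).** Run the protocol on $D$, making each worker an impostor independently with probability $1-\beta\le f/(6n)$. There are more than $f$ impostors with probability at most $\binom nf(1-\beta)^f\le(e/6)^f\le2^{-f}$. By (8), the output lies in $O$ with probability at least $(1-\zeta)P_D(O)-4\delta$.

In this mixed run, each worker's factor is the left-hand side of (7). Executions in which all transcripts are regular thus have at most the density they have in the attack-free run on $D'$. By (6), all other executions together have probability at most $2n\delta/\epsilon$. So the output lies in $O$ with probability at most $P_{D'}(O)+2n\delta/\epsilon$. Comparing the two bounds proves (a).

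**Case (b).** Let $\mathbb E$ refer to the attack-free run on $D$. For worker $i$, set
$$
U_i=\tilde a/a_T\in[0,\infty],\qquad X_i=(1-\beta)\big(\min\{U_i,3\}-1\big)\in[-2\epsilon,4\epsilon].
$$
If $U_i>3$, then (7) gives $a'_T\ge(3-2\beta)a_T\ge a_T/\beta$, because $\beta\in[1/2,1]$. Such a transcript is irregular when the roles of $D$ and $D'$ are exchanged. Since $\tilde a\le a'_T/(1-\beta)$, (6) shows that an impostor produces such a transcript with probability at most $2\delta/(\epsilon(1-\beta))$. Therefore
$$
\mathbb E\big[\mathbf 1_O\min\{U_i,3\}\big]\ge P_{D,\{i\}}(O)-\frac{2\delta}{\epsilon(1-\beta)}.
$$
Together with (8) and $1-\beta\le2\epsilon$, this gives $\mathbb E[\mathbf 1_OX_i]\ge-4\epsilon^2P_D(O)-3\delta/\epsilon$.

Let $\mathcal R$ be the event that all transcripts are regular. By (7) and the inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$
P_{D'}(O)\ge\mathbb E\Big[\mathbf 1_O\mathbf 1_{\mathcal R}\prod_i(1+X_i)\Big]\ge\mathbb E\Big[\mathbf 1_O\mathbf 1_{\mathcal R}\Big(1+\sum_iX_i-16n\epsilon^2\Big)\Big].
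$$
By (6), removing $\mathbf 1_{\mathcal R}$ increases the last expression by at most $(1+4n\epsilon)\cdot2n\delta/\epsilon\le3n\delta/\epsilon$. Inserting the bound on $\mathbb E[\mathbf 1_OX_i]$ proves (b). ∎

We now prove the theorem. Model privacy and Lemma 2, applied to $\Pi(\hat\theta)$, show that the attack-free error is at least
$$
c_0\min\{1,d/(m\epsilon)^2\}. \tag{9}
$$

Suppose that Lemma 5 applies with $\zeta\le1/2$. The attack-free protocol is then $(2\zeta,12n\delta/\epsilon)$-DP for changes of $k$ records. Let $k'=\min\{k,m\}$. Given $\lfloor m/k'\rfloor$ records, repeat each $k'$ times and pad with zeros to obtain $m$ records. This multiplies the mean by a known factor in $[1/2,1]$. By Lemma 2, the attack-free error is at least
$$
\frac{c_0}{4}\min\Big\{1,\frac{dk^2}{4m^2\zeta^2}\Big\}. \tag{10}
$$

If $f\ge\log_2(1/\epsilon)$ and $12n\epsilon\le f$, use case (a). Then $\zeta\le3\epsilon\le1/2$ and $k/\zeta\ge f/(72n\epsilon^2)$.

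If $f<\log_2(1/\epsilon)$ and $12n\epsilon\le1$, use case (b). Then $\zeta\le1/2$ and $k/\zeta\ge f/(20n\epsilon^2\log_2(1/\epsilon))$.

In both cases, (9) and (10) give the theorem. In all remaining cases, $f/(n\epsilon)\le12\max\{1,\log_2(1/\epsilon)\}$, and (9) alone suffices. ∎

### B.7 Proof of Theorem 5

**Lemma 6.** *Suppose that two vectors differ in at most $6\ell$ coordinates, by at most $\Delta$ in each. Add independent $\mathrm{Lap}(u)$ noise to every coordinate, where $u\ge6\ell^2\Delta/\epsilon$. The resulting laws are related by $\approx_{\epsilon,e^{-\ell}}$.*

*Proof.* On the intersection of the two supports, the log-ratio of the densities is at most $6\ell\cdot\ell\Delta/u\le\epsilon$. Each differing coordinate leaves the other support with probability at most
$$
\frac{e^{\ell\Delta/u}-1}{2(e^\ell-1)}\le\frac{e^{-\ell}}{6\ell},
$$
where we used $\ell\Delta/u\le1/(6\ell)$ and $\ell\ge6$. A union bound concludes. ∎

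**Lemma 7.** *Fix adjacent datasets $D$ and $D'$. With probability at least $1-3e^{-\ell}$ over $\omega$, at most $6\ell$ points have a positive rating under $D$ or $D'$, and $|h_y(D)-h_y(D')|\le\lambda$ for all $y\in\omega$.*

*Proof.* The number of points within distance $R$ of $\mu_D$ or $\mu_{D'}$ is Poisson with mean at most $2\ell$. By the Chernoff bound, it exceeds $6\ell$ with probability at most $e^{-2\ell}$.

Let $v=\mu_{D'}-\mu_D$, so that $\|v\|\le2/m$. By (2), the expected number of points $y$ with
$$
\|y-\mu_D\|\le R\quad\text{and}\quad|\langle y-\mu_D,v\rangle|>2R\|v\|\sqrt{\ell/d}
$$
is at most $2\ell e^{-2\ell}\le e^{-\ell}$. Suppose that there are none. The function $x\mapsto(1-x^{d/2})_+$ is nonincreasing and $(d/2)$-Lipschitz on $[0,\infty)$. Expanding $\|y-\mu_D-v\|^2$, we obtain for every net point with $\|y-\mu_D\|\le R$ that
$$
h_y(D)-h_y(D')\le\frac{2\sqrt{d\ell}\,\|v\|}{R}+\frac{d\|v\|^2}{2R^2}\le\frac{4\lambda}{5}+\frac{2\lambda^2}{25\ell}\le\lambda.
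$$
For all other points, $h_y(D)=0$ and the inequality is trivial. Exchanging $D$ and $D'$ completes the proof. ∎

Fix adjacent $D$ and $D'$, and condition on a net that satisfies Lemma 7. Since $4e^{-\ell}\le\delta$, it suffices to prove both privacy claims conditionally, with parameters $(\epsilon,e^{-\ell})$.

**Worker privacy.** Apply Lemma 6 with $\Delta=\lambda$ and $u=w$.

**Model privacy.** Fix an attack and a set $H$ of $n-f$ honest workers. Condition on the coins of all workers, and use the same coins on both datasets.

The trimmed mean is monotone in each input. Hence $t_y$ lies between the average of the $n-2f$ smallest reports from $H$ and the average of the $n-2f$ largest. This interval has three properties:

- It is contained in $[h_y(D)-w,\,h_y(D)+w]$.
- Its length is at most $2wf/(n-2f)\le6wf/n$.
- Replacing $D$ by $D'$ translates it by $h_y(D')-h_y(D)$.

By the first property, $u_y=0$ whenever the rating of $y$ is zero. The vectors $(u_y)_{y\in\omega}$ on the two datasets therefore differ in at most $6\ell$ coordinates. By the other two properties, each coordinate differs by at most $\Delta=\lambda+6wf/n$. Since
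$$
\frac{6\ell^2\Delta}{\epsilon}=w\Big(1+\frac{36\ell^2f}{n\epsilon}\Big)=\frac1{10},
$$
Lemma 6 applies to the server's noise. The model is a function of $\omega$ and the noisy vector, so the pair $(\omega,\hat\theta)$ is $(\epsilon,\delta)$-DP.

**Error.** Now drop the conditioning. The number of points with rating at least $1/2$ is Poisson with mean $\ell/2$, so such a point exists except with probability $e^{-\ell/2}$. Under any attack, its final score is at least $1/2-2w-1/10\ge1/5$. A point with rating zero has final score at most $1/10$. The released point thus has a positive rating and lies within distance $R$ of $\mu_D$. The error is at most
$$
R^2+4e^{-\ell/2}\le R^2+\frac1{m^2}=O\Big(\ell^9\,\frac{d}{m^2\epsilon^2}\Big(1+\frac{f^2}{n^2\epsilon^2}\Big)\Big).\qquad∎
$$
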